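\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\base}{\mathit{base}}
\newcommand{\Tr}{\mathit{Tr}}

\title{A Short Proof of Near-Optimality for Online ML API Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FrugalMCT decides which machine learning API to call for each query by charging
a price for cost, which it learns once from training data. Chen, Zaharia and
Zou showed that this online rule respects the user's budget and is almost as
accurate as the best offline assignment. Their proof uses nine lemmas. We give
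a proof of about one page, with one lemma and no probabilistic inequality other
than Hoeffding's. It needs no complementary slackness, no general position
argument, and no convergence uniform in the price. The result is also slightly
stronger: the constants are explicit, the factors $\log N$ disappear, the
predicted accuracies need not have a density, and any safety buffer is allowed.
\end{abstract}

\section{Introduction}

Commercial prediction APIs differ in price, and the best one varies from query
to query. A user with a fixed budget must therefore decide which queries
deserve an expensive call, often before seeing the later ones. FrugalMCT
\citep{chen2022} scores each API by its predicted accuracy minus $\hat p$ times
its cost, and calls the API with the highest score. The price $\hat p$ solves a
linear program on training data. The main theorem of \citet[Theorem~4.3]{chen2022}
says that, with $M$ training points and $N$ queries, the accuracy lost against
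the offline optimum is $O\big(\sqrt{\log(N/\epsilon)/N}+\sqrt{\log(M/\epsilon)/M}\big)$
with probability at least $1-\epsilon$.

The difficulty is that $\hat p$ depends on the training data, so a
concentration inequality cannot be applied to those data at $\hat p$. The usual
analysis of a learned price gets around this in two stages. It first shows that
$\hat p$ spends nearly the whole budget on the sample, using general position
and complementary slackness. It then transfers this fact to new data by
controlling many prices at once. This leads to our question: \emph{can the
guarantee be proved without either stage?}

It can, because the sample's spending at $\hat p$ never needs to be computed.
If $\hat p$ overspends in expectation, then it lies below the supremum of all
prices that do so. Optimality of $\hat p$ then forces the sample to stay within
budget at that supremum. The supremum is not random, so this is unlikely by
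Hoeffding's inequality. Underspending is ruled out in the same way.

\paragraph{Contributions.}
We give a short, self-contained proof of the FrugalMCT guarantee for the
unchanged algorithm (Theorem~\ref{thm:online}). The bound is explicit, has no
$\log N$ or $\log M$ factor, and does not depend on the data distribution. The
original proof also relies on an offline theorem, which says that some price
loses at most $1/N$. Ours does not, but we include a brief proof of that
statement as well (Theorem~\ref{thm:offline}). The individual devices are
known and are credited below. What we add is the observation that together they
replace both stages of the usual analysis.

\section{Related Work}

\noindent\textbf{ML API selection:}
The model, the algorithm and the original forms of both theorems are due to
\citet{chen2022}. Their proof bounds the number of tight dual constraints by a
dimension count and applies complementary slackness. It then discretizes the
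price, controls the discretization error through a bound on the density, and
compares several auxiliary optimization problems.

\medskip\noindent\textbf{Learning a dual price:}
Learning a price once from a sample goes back to \citet{devanur2009}. The
closest analyses we know are the following three. Each assumes general position
and establishes approximate complementary slackness on the sample. To pass to
new data, \citet[Section~2]{agrawal2014} take a union bound over all distinct
prices, and \citet[Section~3]{balseiro2023} prove uniform convergence of
spending. \citet[Section~2]{molinaro2014} use small witness sets. For
accept-or-reject decisions with one resource, they note that the solutions form
a chain, so that two extremal witnesses suffice. This is the nearest relative
of our argument, which drops the chain structure and the whole first stage.
More recently, \citet{teng2026} use uniform convergence via pseudo-dimension,
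under a no-ties condition like ours. These works cover settings that we do not,
such as several resources, random order or non-identical distributions.

\medskip\noindent\textbf{One-dimensional empirical minimization:}
Locating an empirical minimizer by testing slopes at two deterministic points
is the classical argument for sample quantiles. It is used for the newsvendor
problem by \citet{levi2007} and for convex losses on the line by
\citet[Theorem~5]{foster2019}; see also the exponential tail bound of
\citet[Proposition~7]{areces2025}. Our Lemma~\ref{lem:price} is this argument
applied to the dual objective on $[0,\infty)$, and we prove it in full.

\medskip\noindent\textbf{Lagrangian relaxation:}
\citet{everett1963} observed that a maximizer of the Lagrangian is optimal among
allocations that spend no more than it does. The approximate version, that
spending most of the budget earns most of the optimum, appears in
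\citet{agrawal2014} and \citet{molinaro2014}. We derive the form we need
directly.

\section{Preliminaries}

\paragraph{MLaaS market.}
There are $K$ APIs with costs $c_1,\dots,c_K\ge0$. One of them, $\base$, is
called on every query, and at most one other may be called as an add-on.
Choosing $k$ thus has \emph{add-on cost} $\hat c_k=c_k\mathbf 1_{k\ne\base}$.
The budget per query is $b>c_{\base}$, since otherwise no paid add-on is
affordable. A predictor gives each data point $x$ a vector
$\hat a(x)\in[0,1]^K$, where $\hat a_k(x)$ is the estimated accuracy of
choice $k$.

\paragraph{Notation.}
Changing the unit of currency rescales prices and alters no decision below. We
therefore take
\[
 b-c_{\base}=1,\qquad\text{and set}\qquad C=\max\{1,\hat c_1,\dots,\hat c_K\}.
\]

\paragraph{Data.}
The training points are $x^{\Tr}_1,\dots,x^{\Tr}_M$ and the queries are
$x_1,\dots,x_N$. As in the analysis of \citet{chen2022}, the predictor is
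regarded as fixed and these $M+N$ points are i.i.d. We say that $\hat a$ is
\emph{tie-free} if
\[
 \Pr[\hat a_k(x)-\hat a_l(x)=t]=0\qquad\text{for all }k\ne l\text{ and }t\in\mathbb R.
\]
Hyperplanes have measure zero, so this holds whenever $\hat a(x)$ has a
density. In particular it holds under their hypothesis of a continuous density.

\paragraph{Hoeffding's inequality.}
If $S$ is a sum of at most $n$ independent random variables with values in
$[0,C]$, and $t>0$, then each of the events $S\ge\mathbb ES+nt$ and
$S\le\mathbb ES-nt$ has probability at most $\exp(-2nt^2/C^2)$
\citep{hoeffding1963}.

\section{Guarantees for FrugalMCT}

This section states the problem, the algorithm and the two guarantees. The
appendix contains the complete proofs.

\subsection{The API selection problem}

\begin{definition}
A \emph{strategy} $s$ assigns an API to each query. Its accuracy is
$r(s)=\frac1N\sum_{n=1}^N\hat a_{s(x_n)}(x_n)$, and it is \emph{feasible} if
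$\sum_{n=1}^N\hat c_{s(x_n)}\le N$. We write $s^*$ for a feasible strategy of
largest accuracy, chosen with all queries known.
\end{definition}

For a price $p\ge0$, let $s^p(x)$ be the API with the highest \emph{score}
$\hat a_k(x)-p\hat c_k$. FrugalMCT breaks ties toward the cheapest API, but any
fixed rule will do. Denote the accuracy and add-on cost of this choice by
\[
 A_p(x)=\hat a_{s^p(x)}(x),\qquad g_p(x)=\hat c_{s^p(x)}.
\]
The definition says that
\begin{equation}\label{eq:score}
 A_p(x)-p\,g_p(x)\ \ge\ \hat a_k(x)-p\,\hat c_k\qquad\text{for every }k,
\end{equation}
and the case $k=\base$ gives
\begin{equation}\label{eq:base}
 p\,g_p(x)\ \le\ A_p(x)\ \le\ 1 .
\end{equation}

\begin{theorem}\label{thm:offline}
Suppose $\hat a$ is tie-free. Almost surely there is a price $p^*$ for which
$s^{p^*}$ is feasible and $r(s^{p^*})\ge r(s^*)-1/N$.
\end{theorem}

So, in hindsight, using a single price costs at most the accuracy of one query.

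\subsection{The online algorithm}

Fix a buffer $\delta\in[0,1)$. FrugalMCT takes $\hat p$ from any optimal
solution, computed from the training data, of the linear program
\[
 \min_{p\ge0,\ q\ge0}\ (1-\delta)p+\sum_{n=1}^Mq_n
 \qquad\text{s.t.}\qquad
 q_n\ge\frac{\hat a_k(x^{\Tr}_n)-p\,\hat c_k}{M}\quad\text{for all }n,k.
\]
For a given $p$, the best $q_n$ is the highest score of $x_n^{\Tr}$ divided by
$M$, which is nonnegative by \eqref{eq:base}. Hence $\hat p$ minimizes
\begin{equation}\label{eq:dual}
 D(p)=(1-\delta)p+\frac1M\sum_{n=1}^M\big(A_p(x^{\Tr}_n)-p\,g_p(x^{\Tr}_n)\big)
 \qquad\text{over }p\ge0 .
\end{equation}
The online strategy $s^o$ of \citet[Algorithm~1]{chen2022} starts from $b^r=N$
and does the following for $n=1,\dots,N$.
\begin{enumerate}
\item Let $k=s^{\hat p}(x_n)$. Set $s^o(x_n)=k$ if $b^r\ge c_k$, and
      $s^o(x_n)=\base$ otherwise.
\item Decrease $b^r$ by $\hat c_k$.
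\end{enumerate}
Our main result bounds its loss. For $\epsilon\in(0,1)$, put
\begin{equation}\label{eq:uv}
 u=C\sqrt{\frac{\log(4/\epsilon)}{2M}},\qquad
 v=C\sqrt{\frac{\log(4/\epsilon)}{2N}},\qquad w=u+v .
\end{equation}

\begin{theorem}\label{thm:online}
Suppose $\hat a$ is tie-free, and let $\delta\in[0,1)$. Then $s^o$ is always
feasible, and with probability at least $1-\epsilon$,
\[
 r(s^o)\ \ge\ r(s^*)-\delta-3w-\frac2N .
\]
\end{theorem}

This contains the original theorem. Let
$\rho=\sqrt{\log(N/\epsilon)/N}+\sqrt{\log(M/\epsilon)/M}$ with $M,N\ge2$.
Since $\log(4/\epsilon)\le2\log(n/\epsilon)$ for $n\ge2$, we have $w\le C\rho$,
and clearly $2/N=O(\rho)$. So a buffer $\delta=\Theta(\rho)$ gives
$r(s^o)\ge r(s^*)-O(\rho)$, whatever the constants in $\Theta$.

\section{Conclusion}

The FrugalMCT guarantee follows from the defining inequality \eqref{eq:score}
and the concentration of three sums: two over the training data at
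deterministic prices, and one over the queries. The argument uses the fact that
a single budget gives a one-dimensional price. It does not extend as it stands
to several budgets.

\appendix

\paragraph{Outline.}
Section~\ref{app:details} explains why ties must be excluded.
Section~\ref{app:proofs} contains the proofs. The main theorem needs only
Sections~\ref{app:lemma} and~\ref{app:online}.

\section{Technical Details}\label{app:details}

\paragraph{The role of ties.}
The tie-free hypothesis cannot simply be deleted. Take $K=2$, $\base=1$,
$c=(0,2)$ and $\hat a(x)=(0,1)$ for all $x$. Then
$D(p)=(1-\delta)p+\max\{0,1-2p\}$, so $\hat p=1/2$. Every query is a tie and
goes to the cheaper API. Thus $r(s^o)=0$, while $r(s^*)=\lfloor N/2\rfloor/N$.

\section{Proofs}\label{app:proofs}

\subsection{A Helpful Lemma}\label{app:lemma}

Let $\beta=1-\delta$ be the target spending, and let
$\mu(p)=\mathbb E\,g_p(x)$ be the expected spending at price $p$.

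\begin{lemma}\label{lem:price}
Suppose $\hat a$ is tie-free. With probability at least $1-\epsilon/2$, the
price $\hat p$ lies in neither of the sets
\[
 U=\{p\ge0:\mu(p)>\beta+u\},\qquad V=\{p>0:\mu(p)<\beta-u\}.
\]
\end{lemma}

\begin{proof}
Let $G(p)=\frac1M\sum_{n=1}^Mg_p(x^{\Tr}_n)$. For any $p\ge0$, apply
\eqref{eq:score} at price $\hat p$ with $k=s^p(x^{\Tr}_n)$ and average over
$n$. Since $\hat p$ minimizes \eqref{eq:dual}, we get
\begin{equation}\label{eq:slope}
 0\ \ge\ D(\hat p)-D(p)\ \ge\ (\hat p-p)\big(\beta-G(p)\big).
\end{equation}

The function $\mu$ is continuous on $[0,\infty)$. Indeed, at a fixed $p$ the
$K$ scores are almost surely distinct. In that case $g_{p'}(x)=g_p(x)$ for all
$p'$ near $p$, and bounded convergence applies. Also, $p\,\mu(p)\le1$ by
\eqref{eq:base}, so $U$ is bounded.

If $U$ is nonempty, let $p_1=\sup U$. By continuity, $p_1\notin U$ and
$\mu(p_1)\ge\beta+u$. So $\hat p\in U$ implies $\hat p<p_1$, and then
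\eqref{eq:slope} gives
\[
 G(p_1)\ \le\ \beta\ \le\ \mu(p_1)-u .
\]
If $V$ is nonempty, let $p_2=\inf V$. By continuity, $V$ is open in
$\mathbb R$, so $p_2\notin V$, and $\mu(p_2)\le\beta-u$. So $\hat p\in V$
implies $\hat p>p_2$, and then \eqref{eq:slope} gives
\[
 G(p_2)\ \ge\ \beta\ \ge\ \mu(p_2)+u .
\]
The prices $p_1$ and $p_2$ are deterministic. By Hoeffding's inequality, each
of these two events has probability at most $\exp(-2Mu^2/C^2)=\epsilon/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offline}}

\begin{proof}
Call $p>0$ a \emph{breakpoint} of $x_n$ if two scores of $x_n$ are equal at
$p$. Almost surely, APIs with equal add-on cost never tie, so every breakpoint
of $x_n$ is one of the finitely many ratios
$(\hat a_k(x_n)-\hat a_l(x_n))/(\hat c_k-\hat c_l)$. These ratios have no
atoms, and those of different queries are independent. Hence, almost surely, no
two queries share a breakpoint.

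The breakpoints cut $(0,\infty)$ into finitely many open intervals. The
strategy $s^p$ is constant on each, and the strategies of adjacent intervals
differ on at most one query. On the last interval the add-on cost is zero, by
\eqref{eq:base} with $p\to\infty$. So there is a first interval whose strategy
is feasible, and we choose $p^*$ in it.

Averaging \eqref{eq:score} with $k=s^*(x_n)$ gives, for every $p\ge0$,
\[
 r(s^p)\ \ge\ r(s^*)+p\Big(\frac1N\sum_{n=1}^Ng_p(x_n)-1\Big).
\]
If $p^*$ lies in the leftmost interval, letting $p\downarrow0$ shows that
$r(s^{p^*})\ge r(s^*)$. Otherwise take $p$ in the preceding interval. There
$s^p$ is infeasible, so the display gives $r(s^p)\ge r(s^*)$. Passing to
$s^{p^*}$ changes at most one query and loses at most $1/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{app:online}

\begin{proof}
We find a long prefix of the queries on which the budget lasts, and compare
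$s^o$ with $s^*$ there.

\medskip\noindent\emph{Step 1: Feasibility.}
Before round $n$ we have $b^r=N-\sum_{m<n}g_{\hat p}(x_m)$. Thus $s^o$ agrees
with $s^{\hat p}$ as long as $\sum_{m\le n}g_{\hat p}(x_m)\le N$, and chooses
$\base$ afterwards. In particular, $s^o$ is feasible.

\medskip\noindent\emph{Step 2: Spending on a prefix.}
We may assume $w<1$, since otherwise the accuracy bound is trivial. Let
\[
 L=\lfloor(1-w)N\rfloor,\qquad S=\sum_{n\le L}g_{\hat p}(x_n).
\]
Conditionally on the training data, $\hat p$ is fixed and the queries are
i.i.d. Hoeffding's inequality therefore gives $|S-L\mu(\hat p)|\le Nv$ with
probability at least $1-\epsilon/2$. With probability at least $1-\epsilon$,
the conclusion of Lemma~\ref{lem:price} holds as well. On this event,
\begin{align}
 S&\le L(1+u)+Nv\le L+Nw\le N,\label{eq:upper}\\
 S&\ge L(1-\delta-u)-Nv\ge L-N(\delta+w)\qquad\text{if }\hat p>0.\label{eq:lower}
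\end{align}

\medskip\noindent\emph{Step 3: Accuracy.}
Let $R$ and $R^*$ be the total accuracies of $s^{\hat p}$ and $s^*$ on the
first $L$ queries. By \eqref{eq:upper} and Step~1, $s^o$ agrees with
$s^{\hat p}$ on those queries. Accuracies lie in $[0,1]$, so
\begin{equation}\label{eq:split}
 N\big(r(s^*)-r(s^o)\big)\ \le\ (R^*-R)+(N-L).
\end{equation}
Sum \eqref{eq:score} with $k=s^*(x_n)$, and also \eqref{eq:base}, over
$n\le L$. Since $s^*$ spends at most $N$,
\[
 R-\hat pS\ \ge\ R^*-\hat pN\qquad\text{and}\qquad R-\hat pS\ \ge\ 0 .
\]
If $\hat p=0$, the first inequality says $R^*-R\le0$. If $\hat p>0$, add the
two inequalities with the nonnegative weights $S/N$ and $1-S/N$. The price
cancels and leaves $R\ge(S/N)R^*$, so $R^*-R\le(1-S/N)R^*\le N-S$. Using
\eqref{eq:lower} in the second case, we have in both cases
\[
 R^*-R\ \le\ (N-L)+N(\delta+w).
\]
Substituting this into \eqref{eq:split} and using $N-L\le Nw+1$ gives
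$r(s^*)-r(s^o)\le\delta+3w+2/N$.
\end{proof}

\begin{remark}
The prefix is needed only for small buffers. If $\delta\ge w$, take $L=N$
instead. On the same event $S\le N(1-\delta+w)\le N$, so $s^o=s^{\hat p}$ on
every query, and Step~3 gives $r(s^o)\ge(1-\delta-w)\,r(s^*)$.
\end{remark}

\end{document}
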